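\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\jsr}{\widehat\rho}
\newcommand{\nn}{\mathsf n}

\title{Infinite Products from a Finite Pool of Random Matrices:\\
Joint Spectral Radius and Lyapunov Spectrum\\ under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(X_1,\ldots,X_N\) be a fixed number of independent \(n\times n\) matrices
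with i.i.d.\ real or complex entries of mean zero and variance \(\sigma^2/n\).
Xiang, Chen and Zhang found the limiting norm of each product of fixed length
from this pool, assuming a finite fourth moment. We study products of unbounded
length and assume only finite variance, so that the norms \(\|X_i\|\) may diverge.
We prove that the joint spectral radius satisfies
\[
  \lim_{k\to\infty}\ \max_{i_1,\ldots,i_k}\|X_{i_1}\cdots X_{i_k}\|^{1/k}
  \longrightarrow\sigma\qquad\text{in probability as }n\to\infty .
\]
The case \(N=1\) is the spectral radius theorem of Bordenave, Chafa\"i and
Garc\'ia-Zelada. Our upper bound is non-asymptotic and does not require identical
distributions. When \(N\ge2\) and the factors are sampled independently from the
pool with fixed positive weights, we also find the limiting Lyapunov spectrum:
almost surely, \(\lambda_{\lceil xn\rceil}\to\log\sigma+\frac12\log(1-x)\) for
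\(0<x<1\).

For the first result we store all products in one resolvent over a uniformly
smooth Banach algebra, and restore the large entries by a martingale. The second
rests on a dimension-free form of strong irreducibility.
\end{abstract}

\section{Introduction}

Long products of matrices taken from a finite list describe switched linear
systems, networks with shared weights, and linear iterations that revisit the
same data. Their worst-case growth is measured by the joint spectral radius
\cite{rota-strang,jungers}, and their typical growth by the Lyapunov exponents
\cite{furstenberg-kesten}. Both are hard to evaluate. It is even undecidable
whether all products of two given rational matrices are bounded
\cite{blondel-tsitsiklis}. We show that both have universal limits when the list
consists of large random matrices, and that the variance of the entries is the
only moment needed.

For \(1\le i\le N\), let \((\xi^{(i)}_{ab})_{a,b\ge1}\) be an infinite array of
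i.i.d.\ real or complex random variables with
\[
  \E\xi^{(i)}_{11}=0,\qquad \E|\xi^{(i)}_{11}|^2=\sigma^2\in(0,\infty).
\]
The arrays are independent and may have different laws. Put
\(X_i=n^{-1/2}(\xi^{(i)}_{ab})_{1\le a,b\le n}\). We call
\(X=(X_1,\ldots,X_N)\) the \emph{pool}, and omit \(n\) from the notation.
For a word \(w=(w_1,\ldots,w_k)\) in the letters \(1,\ldots,N\), write \(|w|=k\)
and \(X_w=X_{w_1}\cdots X_{w_k}\). The empty word gives the identity, and
\(X_w(c,d)\) is the \((c,d)\) entry of \(X_w\).

\subsection{The joint spectral radius and Lyapunov exponents}

The \emph{joint spectral radius} of the pool is
\[
  \jsr(X)=\lim_{k\to\infty}\max_{|w|=k}\|X_w\|^{1/k},
\]
where \(\|\cdot\|\) is the operator norm. For \(N=1\) it is the usual spectral radius.

Fix positive weights \(\pi_1,\ldots,\pi_N\) with sum one. Let \(I_1,I_2,\ldots\) be
i.i.d.\ letters with this law, independent of the pool, and set
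\(M_k=X_{I_k}\cdots X_{I_1}\). We write \(\Prob_I\) and \(\E_I\) for averages over
the letters alone, and \(s_1\ge\cdots\ge s_n\) for singular values. If the \(X_i\)
are invertible, the \emph{Lyapunov exponents}
\[
  \lambda_j=\lim_{k\to\infty}\frac1k\log s_j(M_k),\qquad 1\le j\le n,
\]
exist \(\Prob_I\)-almost surely and in \(L^1(\Prob_I)\) \cite{furstenberg-kesten}.
They depend on the pool and the weights, but not on the letters drawn.
In both definitions the length tends to infinity before the dimension does.

\subsection{The Main Results}

The letter \(C\) denotes an absolute constant, which may change from line to line.

\begin{theorem}[Joint spectral radius]\label{thm:jsr}
For every fixed \(N\ge1\),
\[
  \jsr(X)\to\sigma\qquad\text{in probability.}
\]
Moreover, for every \(r>\sigma\),
\begin{equation}\label{eq:tight}
  \lim_{L\to\infty}\limsup_{n\to\infty}
  \Prob\Bigl(\frac1n\sum_{c,d=1}^n\sup_w\frac{|X_w(c,d)|^2}{r^{2|w|}}>L\Bigr)=0,
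\end{equation}
where the supremum runs over all words of all lengths.
\end{theorem}

The upper bound has the following quantitative form.

\begin{theorem}[Non-asymptotic bound]\label{thm:quant}
Let \(X_i=n^{-1/2}(\xi^{(i)}_{ab})_{a,b\le n}\), \(1\le i\le N\), where the
\(Nn^2\) entries are independent and centered, with variances at most one. They
need not be identically distributed. Put
\[
  \delta^2=\max_{i,a,b}\E\Bigl[|\xi^{(i)}_{ab}|^2
  \one_{\{|\xi^{(i)}_{ab}|>n^{1/10}\}}\Bigr].
\]
If \(0<\eta\le1\) and \(\Theta:=\eta^{-1}\log(3N)\le n^{1/40}\), then
\[
  \Prob\bigl(\jsr(X)>e^{\eta}\bigr)\le CN\Theta^{14}\delta+\frac Cn .
\]
\end{theorem}

For example, a fixed i.i.d.\ pool with \(2+\eps\) moments has
\(\jsr(X)\le\sigma(1+n^{-c})\) with probability \(1-O(n^{-c})\), for some
\(c=c(\eps)>0\). For uniformly bounded entries, the bound
\(\jsr(X)\le\sigma+o(1)\) in probability persists for pools with
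\(\log N=o(n^{1/40})\).

We turn to typical products. Define
\[
  \phi(x)=\frac12\int_0^x\log(1-t)\,dt,\qquad 0\le x\le1 .
\]

\begin{theorem}[Lyapunov spectrum]\label{thm:lyap}
Fix \(N\ge2\) and positive weights. For almost every realization of the arrays,
the \(X_i\) are invertible for all large \(n\), and
\begin{equation}\label{eq:joint}
  \lim_{k,n\to\infty}\ \max_{1\le j\le n}\
  \E_I\Bigl|\frac1{kn}\sum_{l=1}^j\log s_l(\sigma^{-k}M_k)-\phi(j/n)\Bigr|=0,
\end{equation}
with no relation imposed between \(k\) and \(n\). Consequently, almost surely,
\[
  \lambda_{\lceil xn\rceil}\to\log\sigma+\tfrac12\log(1-x)
  \qquad\text{for every }0<x<1 .
\]
\end{theorem}

Thus the numbers \(\sigma^{-2}e^{2\lambda_j}\) become uniformly distributed on
\([0,1]\), which is Newman's triangle law. Theorem~\ref{thm:lyap} leaves room for
a few outlying exponents at the top, and Theorem~\ref{thm:jsr} excludes them.

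\begin{corollary}[Top exponents and stability]\label{cor:main}
Fix \(N\ge2\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item For fixed positive weights and every \(\eps>0\),
\[
  \max_{1\le j\le(1-\eps)n}
  \bigl|\lambda_j-\log\sigma-\tfrac12\log(1-j/n)\bigr|\to0
  \qquad\text{in probability.}
\]
\item Consider the system \(\dot y(t)=(X_{i(t)}-b)\,y(t)\), with \(b\in\mathbb R\)
fixed. If \(b>\sigma\), then with probability tending to one all solutions decay
exponentially, simultaneously for all measurable signals \(i(\cdot)\). If
\(b<\sigma\), then with probability tending to one a constant signal has an
exponentially growing solution.
\end{enumerate}
\end{corollary}

\subsection{Motivation and Related Work}

Our starting point is the paper of Xiang, Chen and Zhang \cite{xcz}. For identical
copies with a finite fourth moment, their Theorem~1.3 states that
\begin{equation}\label{eq:xcz}
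  \|X_w\|\to\sigma^k\sqrt{(k+1)^{k+1}/k^k}\qquad\text{a.s.}
\end{equation}
for every word of fixed length \(k\). By submultiplicativity, \eqref{eq:xcz} gives
\(\limsup_n\jsr(X)\le\sigma\). Geman \cite{geman} and Bai and Yin \cite{bai-yin}
bounded the spectral radius of one matrix in this way; see \cite{zavatone} for
a recent use, and \cite{seleznova} for growing powers of a Gaussian matrix.

This route is closed without a fourth moment, since then
\(\limsup_n\|X_i\|=\infty\) almost surely \cite[Chapter~5]{bai-silverstein}.
Bordenave, Caputo, Chafa\"i and Tikhomirov \cite{bcct} conjectured that the
spectral radius of one matrix still converges to \(\sigma\). They proved this for
symmetric laws with \(2+\eps\) moments. Bordenave, Chafa\"i and Garc\'ia-Zelada
\cite{bcg} settled the conjecture, using that \(\det(I-zX_1)\) is affine in each
entry. That property fails for a word with a repeated letter, and the joint
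spectral radius involves infinitely many words at once. Our argument uses no
determinant, and also gives a new proof of the spectral radius theorem of
\cite{bcg}. To our knowledge, Theorem~\ref{thm:jsr} is the first result on the
joint spectral radius of such a pool below the fourth moment.

For products in which every factor is a fresh matrix, the triangle law is due to
Newman \cite{newman} and Isopi and Newman \cite{isopi-newman}. Hanin and Jiang
\cite{hanin-jiang} proved it at any relative rate of \(k\) and \(n\), assuming a
fourth moment and a bounded density. Kargin \cite{kargin} treated free operators,
and Bowen, Hayes and Lin \cite{bhl} proved a multiplicative ergodic theorem in von
Neumann algebras. In a finite pool, the subspace being transported depends on the
matrix about to act on it, so the arguments for fresh factors do not apply. The
laws of words of fixed length \cite{dubach-peled,xcz} give only upper bounds on
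\(\lambda_1+\cdots+\lambda_j\). For instance, take the cyclic shift with weight
\(2\) on one half of the cycle and \(1/2\) on the other. All its exponents vanish,
although its \(k\)-th power has singular values \(2^{\pm k}\) up to \(O(k)\)
exceptions.

Several tools are borrowed. Approximating the maximum over words by an \(\ell^p\)
sum is standard for the joint spectral radius \cite{jungers}. Uniform smoothness
\cite{bcl} was applied to products of independent matrices in \cite{hntw}. Our path
count follows the moment method of \cite{geman,bcct,xcz}. The proof of
Theorem~\ref{thm:lyap} is modelled on Furstenberg's use of irreducibility
\cite{furstenberg}, and contains the covering argument of Katznelson and Weiss
\cite{katznelson-weiss}. Its fast and slow subspaces are finite-dimensional
counterparts of those of Haagerup and Schultz \cite{haagerup-schultz}. A union
bound over \(e^{o(n^2)}\) matrices was used by Jekel and Kunnawalkam Elayavalli
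\cite{jekel} to strengthen asymptotic freeness, and Lemma~\ref{lem:middle} works
in the same way.

\subsection{Proof Roadmap and Paper Structure}

Section~\ref{sec:framework} reduces Theorems~\ref{thm:jsr} and~\ref{thm:quant} to
two estimates on one functional of the pool. The estimate for truncated entries is
proved in Section~\ref{sec:truncated}, and the truncation is removed in
Section~\ref{sec:restore}. Section~\ref{sec:lyap} derives Theorem~\ref{thm:lyap}
from a transversality property, which is proved in Section~\ref{sec:trans}.
Section~\ref{sec:cor} proves Corollary~\ref{cor:main}, and
Section~\ref{sec:conclusion} concludes. The appendices contain the facts about
words of fixed length and a deterministic lemma. By scaling we take \(\sigma=1\).

\section{The Proof Framework of Theorems~\ref{thm:jsr} and~\ref{thm:quant}}
\label{sec:framework}

Until the end of Section~\ref{sec:restore} we work under the hypotheses of
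Theorem~\ref{thm:quant}. We may assume that \(n\) exceeds an absolute constant.
Let \(p\) be the least even integer with \(p\ge2\Theta\). Then
\begin{equation}\label{eq:params}
  4\le p\le4\Theta,\qquad N\le e^{\eta p/2},\qquad \eta^{-1}\le\Theta .
\end{equation}

\subsection{A Resolvent Containing All Products}

Let \(\A\) be the Banach space of formal series \(f=\sum_wf_wz^w\) in noncommuting
variables \(z_1,\ldots,z_N\), with complex coefficients, for which
\[
  \|f\|_\A=7\Bigl(\sum_w(1+|w|)^{2p}|f_w|^p\Bigr)^{1/p}<\infty .
\]
Note that \(\|z_i\|_\A=28\).

\begin{lemma}\label{lem:algebra}
For \(f,g\in\A\) we have \(\|fg\|_\A\le\|f\|_\A\|g\|_\A\). For every square
integrable \(\A\)-valued random variable \(Z\),
\begin{equation}\label{eq:smooth}
  \E\|f+Z\|_\A^2\le\|f\|_\A^2+2\|f\|_\A\|\E Z\|_\A+8p\,\E\|Z\|_\A^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write \(f'_u=(1+|u|)^2|f_u|\), and similarly for \(g\). Then
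\[
  (1+|w|)^2|(fg)_w|\le\sum_{uv=w}
  \Bigl(\frac2{(1+|u|)^2}+\frac2{(1+|v|)^2}\Bigr)f'_ug'_v .
\]
The brackets sum to at most \(2\pi^2/3<7\). By H\"older's inequality, the right side
is at most \(7(\sum_{uv=w}(f'_ug'_v)^p)^{1/p}\). Taking \(p\)-th powers and summing
over \(w\) proves the first claim.

The space \(\A\) is isometric to \(\ell^p\), so by \cite{bcl},
\[
  \|f+g\|_\A^2+\|f-g\|_\A^2\le2\|f\|_\A^2+2(p-1)\|g\|_\A^2 .
\]
If \(Z_0\) is centered, Jensen's inequality gives
\(\E\|f-Z_0\|_\A^2\ge\|f\|_\A^2\), and hence
\(\E\|f+Z_0\|_\A^2\le\|f\|_\A^2+2(p-1)\E\|Z_0\|_\A^2\). Apply this to \(f+\E Z\) and
\(Z_0=Z-\E Z\), using \(\E\|Z_0\|_\A^2\le4\E\|Z\|_\A^2\).
\end{proof}

For a tuple \(Y=(Y_1,\ldots,Y_N)\) of matrices, define the matrix of formal series
\(G\) and the functional \(\Psi\in[0,\infty]\) by
\[
  G=\Bigl(I-\sum_iY_iz_i\Bigr)^{-1}=\sum_wY_wz^w,\qquad
  \Psi(Y)=\frac1n\sum_{c,d}\|G_{cd}\|_\A^2 .
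\]
Since \(\|G_{cd}\|_\A\ge\sup_w|Y_w(c,d)|\), we have
\(\sup_w\|Y_w\|^2\le n\Psi(Y)\). In particular,
\begin{equation}\label{eq:finite}
  \Psi(Y)<\infty\quad\Longrightarrow\quad\jsr(Y)\le1 .
\end{equation}

\subsection{Truncation}

The discarded part of the matrix is not small in norm. We therefore connect the
truncated entries to the original ones by martingales of small conditional variance.

\begin{lemma}[Martingale truncation]\label{lem:martingale}
Let \(\E\xi=0\), \(\E|\xi|^2\le1\), \(K\ge2\) and
\(\E[|\xi|^2\one_{\{|\xi|>K\}}]\le\delta^2\). For every integer \(R\ge1\) there is a
martingale \((\zeta_s,\mathcal F_s)_{0\le s\le R}\) such that \(\zeta_R\) has the law
of \(\xi\), and
\[
  |\zeta_0|\le2K,\qquad
  \E\bigl[|\zeta_{s+1}-\zeta_s|^2\mid\mathcal F_s\bigr]\le8\delta^2/R .
\]
The law of \(\zeta_0\) does not depend on \(R\). It is centered with variance at most one.
\end{lemma}

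\begin{proof}
Let \(\vartheta=\Prob(|\xi|>K)\le1/4\). If \(\vartheta=0\), use a constant martingale.
Otherwise take independent \(\xi',\xi'',T\). Here \(\xi'\) and \(\xi''\) have the laws of
\(\xi\) conditioned on \(|\xi|\le K\) and \(|\xi|>K\), while
\(\Prob(T=s)=\vartheta/R\) for \(1\le s\le R\) and \(\Prob(T=\infty)=1-\vartheta\).
Put \(\zeta_R=\xi''\) if \(T<\infty\), and \(\zeta_R=\xi'\) otherwise. Let
\(\mathcal F_s\) be generated by \(\xi'\) and the variables
\(\xi''\one_{\{T=t\}}\), \(t\le s\). Set \(\zeta_s=\E[\zeta_R\mid\mathcal F_s]\).

Then \(\zeta_0=(1-\vartheta)\xi'+\vartheta\,\E\xi''\), which has the stated properties.
On \(\{T\le s\}\) the martingale no longer moves. On \(\{T>s\}\), we have
\(\zeta_{s+1}=\xi''\) with conditional probability at most \(2\vartheta/R\).
Otherwise \(\zeta_{s+1}\) equals an \(\mathcal F_s\)-measurable convex combination
\(m\) of \(\xi'\) and \(\E\xi''\), so \(|m|^2\le\E|\xi''|^2\). The conditional
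variance is therefore at most
\[
  \E[|\zeta_{s+1}-m|^2\mid\mathcal F_s]
  \le\frac{2\vartheta}R\cdot4\E|\xi''|^2\le\frac{8\delta^2}R .\qedhere
\]
\end{proof}

Apply the lemma independently to all entries, with \(K=n^{1/10}\). We realize
\(X\) as the tuple with entries \(n^{-1/2}\zeta_R\), and let \(\wt X\) be the tuple
with entries \(n^{-1/2}\zeta_0\).

\subsection{Reduction to Two Estimates}

\begin{proposition}[The truncated pool]\label{prop:light}
There is an event \(\Omega_0\), determined by \(\wt X\), such that
\(\Prob(\Omega_0^c)\le1/n\) and
\(\E[\Psi(e^{-\eta}\wt X)\one_{\Omega_0}]\le CN\Theta^{26}\).
\end{proposition}

\begin{proposition}[Restoring the large entries]\label{prop:heavy}
For every \(L>0\),
\[
  \Prob\bigl(\Psi(e^{-\eta}X)>L\bigr)\le\Prob(\Omega_0^c)
  +\frac{\E[\Psi(e^{-\eta}\wt X)\one_{\Omega_0}]}L+CpN\delta^2L .
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:jsr} and~\ref{thm:quant}]
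The two propositions and \eqref{eq:params} give
\begin{equation}\label{eq:master}
  \Prob\bigl(\Psi(e^{-\eta}X)>L\bigr)\le
  \frac1n+\frac{CN\Theta^{26}}L+CN\Theta\delta^2L .
\end{equation}
By \eqref{eq:finite}, this also bounds \(\Prob(\jsr(X)>e^\eta)\). Taking
\(L=\Theta^{25/2}/\delta\), or \(L\to\infty\) if \(\delta=0\), proves
Theorem~\ref{thm:quant}.

In Theorem~\ref{thm:jsr}, \(N\) is fixed and finite variance gives \(\delta\to0\).
Hence \eqref{eq:master}, with a fixed \(\eta\le\min(1,\log r)\), gives
\eqref{eq:tight} and the upper bound on \(\jsr(X)\). For the lower bound,
\(\jsr(X)\) is at least the spectral radius of \(X_1\). Its lower limit is almost
surely at least one by the circular law, recalled in Appendix~\ref{app:fixed}.
\end{proof}

\section{The Proof of Proposition~\ref{prop:light}}\label{sec:truncated}

\subsection{The Word Expansion and Defect Counting}

Put \(K_0=2n^{1/10}\), the bound on the variables \(\zeta_0\).

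\begin{lemma}\label{lem:moments}
Let \(|w|=k\ge2\), and suppose that \(6(2pk)^{10}K_0^4\le n\). Then
\(\E|\wt X_w(c,d)|^p\le4\) for all \(c,d\), and
\[
  \E|\wt X_w(c,d)|^p\le2(2pk)^{5p}\,n^{-p/2}\qquad\text{if }c\ne d .
\]
\end{lemma}

\begin{proof}
Expand the moment as a sum over \(p\)-tuples of directed walks of length \(k\) from
\(c\) to \(d\). The \(t\)-th step of each walk has color \(w_t\). An \emph{edge} is an
ordered pair of vertices together with a color. A tuple contributes only if each
of its edges is used at least twice. If it has \(v\) vertices and \(e\) edges, define
\[
  \chi=e-v+1\ge0,\qquad h=pk/2-e\ge0 .
\]
The numbers of uses beyond two sum to \(2h\) over all edges. So the tuple
contributes at most \(n^{-pk/2}K_0^{2h}\) in absolute value.

Every vertex except possibly \(d\) has an outgoing edge, and every vertex except
possibly \(c\) has an incoming edge. Hence
\begin{equation}\label{eq:degrees}
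  \sum_x(\deg_{\rm out}x-1)_+\le\chi,\qquad
  \sum_x(\deg_{\rm in}x-1)_+\le\chi .
\end{equation}

We count \emph{shapes}, that is, tuples up to relabeling of the vertices other than
\(c,d\). Read the walks one after another. Mark a step if it leaves a vertex of
out-degree at least two, or if it uses an edge for the first time and ends at a
vertex already visited. There are \(\chi\) steps of the second kind. By
\eqref{eq:degrees}, at most \(2\chi\) edges leave vertices of out-degree at least
two, and they are used at most \(4\chi+2h\) times. So there are at most
\(5(\chi+h)\) marks.

An unmarked step is forced. If its starting vertex has been left before, it
follows the same edge again. Otherwise it goes to a new vertex. A shape is thus
determined by the positions and destinations of its marked steps, with vertices
numbered in order of appearance. Since \(1+pk(pk+1)\le(2pk)^2\), there are at most
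\((2pk)^{10(\chi+h)}\) shapes with given \(\chi,h\).

If \(c=d\), a shape has at most \(n^{v-1}\) labelings. The moment is then at most
\[
  \sum_{\chi,h\ge0}(2pk)^{10(\chi+h)}K_0^{2h}n^{-\chi-h}\le4 .
\]

If \(c\ne d\), a shape has at most \(n^{v-2}\) labelings, so it contributes at most
\(K_0^{2h}n^{-1-\chi-h}\). Because \(k\ge2\), the first and last steps of the walks
are \(2p\) distinct steps. By \eqref{eq:degrees} they use at most \(2(\chi+1)\)
edges. Therefore \(2h\ge2p-4(\chi+1)\). With \(t=\chi+h-(p/2-1)\), this says
\(0\le h\le2t\). The moment is at most
\[
  (2pk)^{5p}n^{-p/2}\sum_{t\ge0}(2t+1)\Bigl(\frac{(2pk)^{10}K_0^4}n\Bigr)^t
  \le2(2pk)^{5p}n^{-p/2}\le2 .\qedhere
\]
\end{proof}

\subsection{Summing over All Lengths}

Let \(Y=e^{-\eta}\wt X\) and \(k_*=\lceil16\eta^{-1}\log n\rceil\). For \(k<2k_*\) we
have \(2pk\le C\Theta^2\log n\), so
\(6(2pk)^{10}K_0^4\le Cn^{9/10}(\log n)^{10}\le n\). Thus Lemma~\ref{lem:moments}
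applies for \(2\le k<2k_*\). We split each \(G_{cd}\) into three parts according to
word length.

\emph{Lengths \(0\) and \(1\).} This part has squared norm at most
\(C\one_{\{c=d\}}+C\sum_i|Y_i(c,d)|^2\). It contributes at most \(CN\) to \(\E\Psi(Y)\).

\emph{Lengths \(2\le k<k_*\).} For \(c\ne d\), Lemma~\ref{lem:moments} and
\eqref{eq:params} bound the \(L^p(\Prob;\A)\) norm of this part by
\[
  14\,n^{-1/2}\sum_{k\ge2}(1+k)^2(2pk)^5e^{-\eta k/2}
  \le Cp^5\eta^{-8}n^{-1/2}\le C\Theta^{13}n^{-1/2}.
\]
For \(c=d\) the same bound holds without \(n^{-1/2}\). The contribution to
\(\E\Psi(Y)\) is at most \(C\Theta^{26}\).

\emph{Lengths \(k\ge k_*\).} Put \(S_k=\sum_{|w|=k}\|Y_w\|^p\), so that
\(S_{k+l}\le S_kS_l\). Bounding the operator norm by the Hilbert--Schmidt norm, we
get \(\E S_k\le4n^pe^{-\eta pk/2}\) for \(k_*\le k<2k_*\). Let
\[
  \Omega_0=\{S_k\le e^{-\eta pk/4}\text{ for all }k_*\le k<2k_*\}.
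\]
Markov's inequality gives \(\Prob(\Omega_0^c)\le4k_*n^{-3p}\le1/n\). On \(\Omega_0\),
submultiplicativity extends the bound on \(S_k\) to all \(k\ge k_*\). This part of
\(G_{cd}\) then has norm at most
\[
  7\sum_{k\ge k_*}(1+k)^2e^{-\eta k/4}\le C\eta^{-3}n^{-2}.
\]
Adding the three contributions proves Proposition~\ref{prop:light}. \qed

\section{The Proof of Proposition~\ref{prop:heavy}}\label{sec:restore}

\subsection{Changing One Entry}

Fix a tuple \(Y\) with \(\Psi=\Psi(Y)<\infty\), and write \(g_{cd}=\|G_{cd}\|_\A\).
Choose \((i,a,b)\) uniformly among the \(Nn^2\) positions, and add a random
variable \(x\) to \(Y_i(a,b)\). Assume that, given the position, \(\E x=0\) and
\(\E|x|^2\le\nu\). Call the step \emph{bad} if \(56|x|g_{ba}>1\). Let \(Y'\) be the
modified tuple if the step is not bad, and let \(Y'=Y\) if it is.

\begin{lemma}\label{lem:step}
We have \(\Prob(\text{bad})\le C\nu\Psi/n\) and
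\(\E\Psi(Y')\le\Psi+Cp\nu\Psi^2/n\).
\end{lemma}

\begin{proof}
Given the position, the step is bad with probability at most \(56^2\nu g_{ba}^2\).
The average of \(g_{ba}^2\) over positions is \(\Psi/n\), which proves the first claim.

Let \(Z_{cd}\) be the change in \(G_{cd}\) from \(Y\) to \(Y'\). It is zero for a bad
step. Otherwise the resolvent identity for formal series gives
\[
  Z_{cd}=\sum_{m\ge1}x^m\,G_{ca}z_i\,(G_{ba}z_i)^{m-1}G_{bd}.
\]
This converges in \(\A\), since \(|x|\,\|G_{ba}z_i\|_\A\le1/2\), and
\(\|Z_{cd}\|_\A\le56|x|g_{ca}g_{bd}\).

Condition on the position. The terms with \(m\ge2\) have total norm at most
\(28\cdot56|x|^2g_{ca}g_{ba}g_{bd}\). For the term \(m=1\), centering gives
\[
  |\E[x\one_{\rm not\ bad}]|=|\E[x\one_{\rm bad}]|\le56\nu g_{ba}.
\]
Hence \(\|\E Z_{cd}\|_\A\le56^2\nu g_{ca}g_{ba}g_{bd}\). Apply \eqref{eq:smooth}, sum
over \(c,d\), and average over the position:
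\[
  \E\Psi(Y')-\Psi\le\frac{56^2\nu}{n^3}\sum_{a,b,c,d}
  \bigl(2g_{cd}g_{ca}g_{ba}g_{bd}+8p\,g_{ca}^2g_{bd}^2\bigr).
\]
Now \(2g_{cd}g_{ca}g_{ba}g_{bd}\le g_{cd}^2g_{ba}^2+g_{ca}^2g_{bd}^2\). Each of the
last two products sums to \((n\Psi)^2\), which proves the second claim.
\end{proof}

\subsection{Running the Martingales}

Start from \(Y=e^{-\eta}\wt X\), and perform \(2RNn^2\) steps. At each step choose a
position uniformly and independently of everything else, and advance its martingale
by one unit of time. If that martingale has already reached time \(R\), do nothing.
The martingales are independent. So, given the past and the chosen position, the
increment of \(Y\) is centered with variance at most \(\nu=8\delta^2/(Rn)\).
The number of steps times \(\nu/n\) equals \(16N\delta^2\).

We halt at the start if \(\Omega_0\) fails or \(\Psi(Y)>L\). Later, we halt when a
step is bad, without carrying it out, or just after a step that makes
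\(\Psi(Y)>L\). Let \(\Psi^*\) be the last value of \(\Psi(Y)\). Every attempted step
begins with \(\Psi(Y)\le L\). Summing Lemma~\ref{lem:step} over the steps gives
\[
  \Prob(\text{halt at a bad step})\le CN\delta^2L,\qquad
  \E[\Psi^*\one_{\Omega_0}]\le\E[\Psi(e^{-\eta}\wt X)\one_{\Omega_0}]+CpN\delta^2L^2 .
\]
By Markov's inequality, the probability of halting for any reason is at most the
right side of Proposition~\ref{prop:heavy}.

The number of times a given position is selected is binomial with mean \(2R\). By
Chernoff's bound, every position is selected at least \(R\) times, except with
probability \(Nn^2e^{-R/4}\). If this happens and we do not halt, the final tuple
is \(e^{-\eta}X\), and \(\Psi(e^{-\eta}X)\le L\). The laws of \(X\) and \(\wt X\) do
not depend on \(R\), so letting \(R\to\infty\) completes the proof. \qed

\section{The Proof Framework of Theorem~\ref{thm:lyap}}\label{sec:lyap}

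From now on \(N\ge2\) is fixed and the entries are i.i.d.\ as in the introduction.
All subspaces lie in \(\mathbb C^n\), and \(P_E\) is the orthogonal projection onto \(E\).

\subsection{Three Properties of the Pool}

For an invertible matrix \(Y\) and a subspace \(E\), put
\[
  J(Y,E)=\frac1n\sum_{l\le\dim E}\log s_l(Y|_E),\qquad
  \Lambda_j(Y)=\frac1n\sum_{l\le j}\log s_l(Y)=\max_{\dim E=j}J(Y,E).
\]
Then \(J(YY',E)=J(Y,Y'E)+J(Y',E)\). If \(E'\subset E\) has codimension \(b\), then
\begin{equation}\label{eq:codim}
  -\Lambda_b(Y^{-1})\le J(Y,E)-J(Y,E')\le\Lambda_b(Y).
\end{equation}
Indeed, the difference is the normalized log-determinant of the induced map
\(E/E'\to YE/YE'\). This gives the upper bound, and the lower bound follows by
applying it to \(Y^{-1}\).

Let \(\nn_\alpha(Y)\) be the number of singular values of \(Y\) that exceed \(\alpha\).
By the min-max principle, both \(\nn_{\alpha+\alpha'}(Y+Y')\) and
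\(\nn_{\alpha\alpha'}(YY')\) are at most \(\nn_\alpha(Y)+\nn_{\alpha'}(Y')\). For maps
between \(j\)-dimensional spaces we also have
\begin{equation}\label{eq:compose}
  \nn_{\alpha\alpha'}(YY')\ge\nn_\alpha(Y)+\nn_{\alpha'}(Y')-j .
\end{equation}

\begin{proposition}\label{prop:properties}
Almost surely the following hold.
\begin{enumerate}
\item[\textup{(U)}] The quantity
\[
  \omega(\beta)=\limsup_{n\to\infty}\max_i\max_{|S|\le\beta n}
  \frac1n\sum_{l\in S}|\log s_l(X_i)|
\]
is finite for \(0<\beta\le1\), and tends to zero as \(\beta\downarrow0\).
\item[\textup{(F)}] For every word \(w\),
\(\ \limsup_n\max_j\bigl|\Lambda_j(X_w)-|w|\phi(j/n)\bigr|\le1\).
\item[\textup{(T)}] For every \(\beta>0\) there are \(\alpha\in(0,1]\) and
\(\ell<\infty\) with the following property for all large \(n\). For any two
subspaces \(E,V\) of the same dimension \(j\), some word \(u\) with \(|u|\le\ell\)
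satisfies \(\nn_\alpha(P_VX_uP_E)\ge j-\beta n\).
\end{enumerate}
\end{proposition}

Properties (U) and (F) are proved in Appendix~\ref{app:fixed}. Property (T), proved
in Section~\ref{sec:trans}, is the dimension-free substitute for strong
irreducibility. It allows \(E\) and \(V\) to depend on the pool in any way.

\subsection{From Transversality to Volume Growth}

\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
Fix arrays satisfying (U), (F) and (T), and put \(D=\omega(1)+1\). For large \(n\)
the \(X_i\) are invertible and \(|J(X_w,E)|\le D|w|\) for all \(w,E\).
Fix \(\eps\in(0,1)\), choose \(\beta\) with \(\omega(\beta)<\eps\), and take
\(\alpha,\ell\) from (T). Below, \(E\) is any subspace, \(j=\dim E\), and
\(\phi=\phi(j/n)\in[-1/2,0]\). All thresholds on \(n\) are uniform in \(E\) and \(j\).

\emph{Step 1: a uniform chance of full growth.}
Given a word \(y\), let \(V\) be the span of the top \(j\) right singular vectors of
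\(X_y\), and take \(u\) from (T). There is \(E'\subset E\), of codimension at most
\(\beta n\), on which \(\|P_VX_uz\|\ge\alpha\|z\|\). The space \(V'=P_VX_uE'\) has the
same codimension in \(V\). Since \(X_yV\perp X_yV^\perp\),
\[
  J(X_yX_u,E')\ge J(X_y,V')+\log\alpha .
\]
Applying \eqref{eq:codim} one letter at a time, to \(E'\subset E\) and to
\(V'\subset V\), gives
\begin{equation}\label{eq:connect}
  J(X_yX_u,E)\ge\Lambda_j(X_y)+\log\alpha-(2|y|+\ell)\eps .
\end{equation}

Fix \(k>\ell\) and consider the words \(y\) of length \(k-\ell\). By (F), they all
satisfy \(\Lambda_j(X_y)\ge k\phi-2\) when \(n\) is large. There are at most
\(N^{\ell+1}\) possible words \(u\). So one \(u\) satisfies \eqref{eq:connect} for a
set of \(y\) of probability at least \(N^{-\ell-1}\). With probability at least
\(q=(\min_i\pi_i)^\ell N^{-\ell-1}\), the product \(M_k\) has the form
\(X_{y'}X_yX_u\), with this \(u\) and such a \(y\). The factor \(X_{y'}\) costs at
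most \(D\ell\). Hence there is \(k_0\) such that, for each fixed \(k\ge k_0\) and all
large \(n\),
\begin{equation}\label{eq:chance}
  \Prob_I\bigl(J(M_k,E)\ge k(\phi-3\eps)\bigr)\ge q\qquad\text{for every }E .
\end{equation}
The constant \(q\) does not depend on \(k\).

\emph{Step 2: repeated trials.}
Choose \(R\) with \((1-q)^R\le\eps\). Choose integers \(0=t_0<\cdots<t_R\) with
\(t_l-t_{l-1}\ge k_0\) and \(Dt_{l-1}\le\eps t_l\). From now on \(n\) is so large that
\eqref{eq:chance} holds for these \(R\) increments. Apply it on each time interval
\((t_{l-1},t_l]\), conditionally on the earlier letters, to the subspace
\(M_{t_{l-1}}E\). Success on this interval gives
\(J(M_{t_l},E)\ge t_l(\phi-4\eps)\). Thus, for every \(E\),
\begin{equation}\label{eq:trials}
  \Prob_I\bigl(J(M_t,E)\ge t(\phi-4\eps)\text{ for some }1\le t\le t_R\bigr)\ge1-\eps .
\end{equation}

\emph{Step 3: covering a long word.}
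Call a time \(s\) \emph{good} if, for some \(1\le t\le t_R\),
\[
  J(M_{s+t},E)-J(M_s,E)\ge t(\phi-4\eps).
\]
The letters after time \(s\) are independent of \(M_sE\). So by \eqref{eq:trials},
each \(s\) is good with probability at least \(1-\eps\). Starting at time zero,
advance by such a \(t\) at a good time, and by one otherwise. Stop when fewer than
\(t_R\) steps remain before time \(k\). Each step not covered by a good interval
costs at most \(D\). Taking expectations gives, for every \(k\),
\[
  \frac1k\E_I\Lambda_j(M_k)\ge\frac1k\E_IJ(M_k,E)\ge\phi-(4+D)\eps-\frac{Dt_R}k .
\]

\emph{Step 4: the upper bound.}
Let \(b=\lceil2/\eps\rceil\). By (F), \(\Lambda_j(X_y)\le b(\phi+\eps)\) for all
\(|y|=b\) when \(n\) is large. Cutting into blocks of length \(b\) gives
\(\Lambda_j(M_k)\le k(\phi+\eps)+2Db\) for every choice of letters. With Step~3 this
proves \eqref{eq:joint}.

Letting \(k\to\infty\) first, we obtain
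\(\max_j|n^{-1}\sum_{l\le j}\lambda_l-\phi(j/n)|\to0\). The \(\lambda_l\) are
nonincreasing, so \(\lambda_{\lceil xn\rceil}\) lies between the averages over short
intervals to its left and right. Hence \(\lambda_{\lceil xn\rceil}\to\phi'(x)\).
\end{proof}

\section{The Proof of Transversality}\label{sec:trans}

A union bound over all subspaces would be too expensive. We first use a run of the
letter \(1\) to bring an arbitrary subspace close to a much smaller family,
determined by \(X_1\). The matrix \(X_2\) is independent of that family.

\subsection{Compressing the Grassmannian}

\begin{lemma}[Compression]\label{lem:compress}
Let \(2\le m\le n\), \(K\ge1\), \(\alpha,\delta\in(0,1)\), and
\(\tau=\alpha/(48mK^2)\). Let \(B\) be an invertible \(n\times n\) matrix. For
\(0\le r\le m\), let \(U_r\) and \(V_r\) be spanned by its top
\(j_r=\lfloor rn/m\rfloor\) left and right singular vectors. Assume that
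\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\nn_{1/K}(P_{V_r}P_{U_r})\ge j_r-\delta n\) for \(0<r<m\);
\item every interval \([\tau\theta,\theta/\tau]\), \(\theta>0\), contains at most
\(\delta n\) singular values of \(B\).
\end{enumerate}
Then for each \(j\) there is a family \(\mathcal S_j(B)\) of at most
\((6mK/\alpha)^{8n^2/m}\) subspaces of dimension \(j\) with the following property.
For every \(j\)-dimensional \(E\), there are \(1\le t\le\lceil1/\delta\rceil\) and
\(F\in\mathcal S_j(B)\) such that
\[
  \nn_\alpha(P_{B^tE}-P_F)\le12m\delta n .
\]
\end{lemma}

The proof is in Appendix~\ref{app:compress}. The hypotheses hold for \(B^*\) whenever
they hold for \(B\). Let \(X_i^\circ\) be obtained from \(X_i\) by lowering to \(3\)
all singular values above \(3\). The next lemma is proved in Appendix~\ref{app:fixed}.

\begin{lemma}\label{lem:power}
Almost surely, \(\operatorname{rank}(X_i-X_i^\circ)=\nn_3(X_i)=o(n)\), and the singular
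value distribution of each power of \(X_1^\circ\) converges to a deterministic atomless
law. Given \(m,\alpha,\delta\), and \(K=1/\delta\), there is a deterministic \(L\) such
that almost surely \(B=(X_1^\circ)^L\) satisfies \textup{(a)} and \textup{(b)} for all
large \(n\).
\end{lemma}

\subsection{The Independent Middle Factor}

\begin{lemma}\label{lem:middle}
Let \(\beta\in(0,1)\) and \(\gamma=\beta/5\). There is \(\kappa>0\) with the following
property. Let \(\mathcal P_n\) be deterministic families of at most \(e^{\kappa n^2}\)
pairs \((F,F')\) of subspaces with \(\dim F=\dim F'\). Then almost surely, for all
large \(n\),
\[
  \nn_\gamma(P_{F'}X_2P_F)\ge\dim F-\beta n\qquad\text{for all }(F,F')\in\mathcal P_n .
\]
\end{lemma}

\begin{proof}
Truncate, center and rescale the entries of the second array, obtaining i.i.d.\
variables \(\widehat\xi\) of variance one, bounded by a constant \(K_1\), with
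\(\E|\xi-\widehat\xi|^2<\gamma^3\). Let \(\widehat X\) be the corresponding normalized
matrix. By the strong law of large numbers,
\(\nn_\gamma(X_2-\widehat X)\le\gamma n\) for all large \(n\).

Fix a pair of dimension \(j\), and put
\[
  f=\frac1n\sum_lh\bigl(s_l(P_{F'}\widehat XP_F)\bigr),\qquad
  h(s)=\frac{(s-2\gamma)_+-(s-3\gamma)_+}\gamma .
\]
Thus \(\one_{\{s\ge3\gamma\}}\le h(s)\le\one_{\{s>2\gamma\}}\). We claim that
\(\E f\ge j/n-2\gamma-o(1)\), uniformly over all pairs. It is enough to check this
along subsequences on which \(j/n\to x\) and \((P_F,P_{F'})\) converges in
\(*\)-moments. By fact (E3) of Appendix~\ref{app:fixed}, the limit is the same as for
complex Gaussian entries. In that case the nonzero singular values are those of a
\(j\times j\) Gaussian matrix with entry variance \(1/n\). Their limiting measure has
mass \(x\) and density \(\pi^{-1}\sqrt{(4x-s^2)_+}\le2/\pi\). It gives mass less than
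\(2\gamma\) to \([0,3\gamma]\), which proves the claim.

For \(a\ge0\), the function \(n^{-1}\sum_l(s_l(P_{F'}\widehat XP_F)-a)_+\) is convex
and \(n^{-1}\)-Lipschitz in the \(n^2\) variables \(\widehat\xi\). Talagrand's
inequality \cite{talagrand} says that it deviates from its mean by more than \(t\)
with probability at most \(C\exp(-t^2n^2/(CK_1^2))\). Hence, for some \(\kappa>0\)
and all large \(n\),
\[
  \Prob(f<j/n-4\gamma)\le e^{-2\kappa n^2}.
\]
A union bound and the Borel--Cantelli lemma give
\(\nn_{2\gamma}(P_{F'}\widehat XP_F)\ge j-4\gamma n\) on \(\mathcal P_n\) for all large
\(n\). Replacing \(\widehat X\) by \(X_2\) finishes the proof.
\end{proof}

\subsection{Completing the Proof of (T)}

Fix \(\beta\in(0,1)\), take \(\gamma,\kappa\) from Lemma~\ref{lem:middle}, and put
\(\alpha=\gamma/12\). Choose \(m\ge2\) so large that
\[
  \frac{16}m\log\frac{6m^2}{\alpha\beta}\le\frac\kappa2 .
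\]
Put \(\delta=\beta/m\), \(K=1/\delta\) and \(T=\lceil1/\delta\rceil\), and take
\(B=(X_1^\circ)^L\) from Lemma~\ref{lem:power}. Condition on the first array. For
large \(n\), the family
\(\mathcal P_n=\bigcup_j\mathcal S_j(B)\times\mathcal S_j(B^*)\) has at most
\(e^{\kappa n^2}\) members, so Lemma~\ref{lem:middle} applies to it.

Let \(E,V\) be any subspaces of dimension \(j\). By Lemma~\ref{lem:compress} there are
\(t,t'\le T\) and \((F,F')\in\mathcal P_n\) such that \(E_1=B^tE\) and
\(V_1=(B^*)^{t'}V\) satisfy
\[
  \nn_\alpha(P_{E_1}-P_F)\le12\beta n,\qquad \nn_\alpha(P_{V_1}-P_{F'})\le12\beta n .
\]
Since \(\nn_3(X_2)=o(n)\), it follows that
\(\nn_{6\alpha}(P_{V_1}X_2P_{E_1}-P_{F'}X_2P_F)\le25\beta n\). As
\(6\alpha=\gamma/2\), Lemma~\ref{lem:middle} yields
\[
  \nn_{\gamma/2}(P_{V_1}X_2P_{E_1})\ge j-26\beta n .
\]

Now factor
\[
  P_VB^{t'}X_2B^tP_E=(P_VB^{t'}P_{V_1})(P_{V_1}X_2P_{E_1})(P_{E_1}B^tP_E).
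\]
By Lemma~\ref{lem:power}, there is a deterministic \(\alpha'\in(0,1)\) such that, for
large \(n\), each of \(B,\ldots,B^T\) has at most \(\beta n\) singular values in
\([0,\alpha']\). The same then holds for the restrictions \(B^t|_E\) and
\((B^*)^{t'}|_V\). By \eqref{eq:compose}, the product has at least \(j-28\beta n\)
singular values above \(\alpha'^2\gamma/2\). Replacing \(X_1^\circ\) by \(X_1\) is a
change of rank \(o(n)\), uniformly in \(E,V\). Therefore
\[
  \nn_{\alpha'^2\gamma/2}\bigl(P_VX_1^{Lt'}X_2X_1^{Lt}P_E\bigr)\ge j-29\beta n .
\]
The word has length at most \(2LT+1\). Taking \(\beta\) along a sequence that tends to
zero proves (T). \qed

\section{The Proof of Corollary~\ref{cor:main}}\label{sec:cor}

For (i), we have \(\lambda_1\le\log\jsr(X)\), which tends to zero in probability by
Theorem~\ref{thm:jsr}. Theorem~\ref{thm:lyap} gives convergence of
\(\lambda_{\lceil xn\rceil}\) on any finite grid in \((0,1)\). Monotonicity in \(j\) and
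continuity of \(\log(1-x)\) give the uniform statement.

For (ii), let \(1<r<b\). With probability tending to one, \(\jsr(X)<r\), and then
\(A=\sup_wr^{-|w|}\|X_w\|\) is finite. For every signal, the Dyson series gives
\[
  \|y(t)\|\le e^{-bt}\sum_{k\ge0}\frac{t^k}{k!}Ar^k\|y(0)\|=Ae^{(r-b)t}\|y(0)\| .
\]
If \(b<1\), the circular law provides, for all large \(n\), an eigenvalue of \(X_1\)
with real part greater than \(b\). \qed

\section{Concluding Remarks}\label{sec:conclusion}

The fourth moment is needed for the norm asymptotics \eqref{eq:xcz}, but it plays no
role in the limiting exponential growth rates. Under finite variance, the worst word
and a typical word have the same limiting rate \(\sigma\), and a pool of two
matrices already produces the whole triangle law.

Some questions remain. Theorem~\ref{thm:jsr}, like the result of \cite{bcg}, gives
convergence in probability, and we do not prove almost sure convergence. The
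exponents in Theorem~\ref{thm:quant} have not been optimized. Finally,
Theorem~\ref{thm:lyap} concerns independently sampled letters, and its proof uses
long runs of one letter. It would be interesting to know whether the triangle law
holds for every ergodic source of letters.

\appendix

\section{Auxiliary Proofs for Words of Fixed Length}\label{app:fixed}

We use the following known facts, with \(\sigma=1\).

\begin{enumerate}[label=(E\arabic*)]
\item Almost surely, the eigenvalue distribution of \(X_i\) converges to the uniform
law on the unit disc. For some \(a>0\), almost surely,
\(\limsup_nn^{-1}\sum_l(s_l(X_i)^a+s_l(X_i)^{-a})<\infty\).
See \cite{tao-vu} and \cite[Section~4.2]{bordenave-chafai}.
\item The singular value distribution of \(X_i\) converges almost surely to the
quarter-circle law on \([0,2]\). For bounded entries, \(\|X_i\|\to2\) almost surely
\cite[Chapters~3 and~5]{bai-silverstein}.
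\item For bounded entries, the pool converges in \(*\)-moments, almost surely and in
expectation, to a free circular family \((c_i)\). It is asymptotically \(*\)-free from
any finite family of deterministic matrices with bounded norms and convergent
\(*\)-moments. This is \cite[Theorem~5.4.5]{agz}, applied to Wigner matrices that
have the \(X_i\) as off-diagonal blocks.
\item If \(|w|=k\), then \(c_w^*c_w\) has the Fuss--Catalan law \(\mu_k\)
\cite{dubach-peled,xcz}. This law has compact support and a density
\cite{penson}. Its moment series satisfies \(M(t)=1+tM(t)^{k+1}\).
\item The element \(b=c_1^L\) is \(R\)-diagonal, so \(bb^*\) and \(b^*b\) are free
\cite[Lecture~15]{nica-speicher}. If \(P,Q\) are free projections of trace \(x\), the law
of \(PQP\) has mass \(1-x\) at zero, and its restriction to \((0,1)\) has density
\(\sqrt{t(4x(1-x)-t)_+}/(2\pi t(1-t))\) \cite{vdn}.
\end{enumerate}

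Property (U) follows at once from (E1). By (E2), \(\nn_3(X_i)=o(n)\).

We next check that \((X_i^\circ)\) converges almost surely in \(*\)-moments to
\((c_i)\). The map \(X\mapsto X^\circ\) is the Hilbert--Schmidt projection onto the convex
set \(\{\|X\|\le3\}\). Let \(\widehat X_i\) have truncated, centered and rescaled
entries. For large \(n\) it lies in this set by (E2), so
\(\|X_i^\circ-\widehat X_i\|_{\rm HS}\le\|X_i-\widehat X_i\|_{\rm HS}\). After division
by \(\sqrt n\), the upper limit of the right side tends to zero as the truncation level
grows. The claim now follows from (E3). Since \(X_w-X_w^\circ\) has rank \(o(n)\), the
squared singular values of both matrices have limiting law \(\mu_{|w|}\).

\begin{proof}[Proof of \textup{(F)}]
Let \(k=|w|\ge1\), and let \(Q_k\) be the decreasing quantile function of \(\mu_k\). By
(U) and \eqref{eq:codim}, the functions \(j/n\mapsto\Lambda_j(X_w)\) are asymptotically
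equicontinuous. They therefore converge uniformly to
\[
  \Lambda^{(k)}(x)=\frac12\int_0^x\log Q_k(t)\,dt
  =\frac12\inf_{r>0}\Bigl\{\int\log^+(rs)\,d\mu_k(s)-x\log r\Bigr\}.
\]
For \(0<x<1\), put
\[
  \Gamma(x)=\inf_{r>0}\Bigl\{\int\log(1+rs)\,d\mu_k(s)-x\log r\Bigr\}.
\]
Then \(0\le\Gamma-2\Lambda^{(k)}\le\log2\), and \(\Gamma(0+)=0\). The minimizer solves
\(\int(1+rs)^{-1}d\mu_k(s)=1-x\). The integral is the analytic continuation of \(M\) to
\(-r\), so (E4) gives \(r=x/(1-x)^{k+1}\). Since \(\Gamma'(x)=-\log r\),
\[
  \Gamma(x)=2k\phi(x)-x\log x-(1-x)\log(1-x).
\]
The last two terms have sum in \([0,\log2]\). Hence
\begin{equation}\label{eq:FC}
  |\Lambda^{(k)}(x)-k\phi(x)|\le\tfrac12\log2\qquad(0\le x\le1).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Only (a) and (b) remain. By \eqref{eq:FC} and concavity,
\(L^{-1}\log Q_L(x)\to\log(1-x)\) for \(0<x<1\). So the law of \(L^{-1}\log s\) under
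\(\mu_L\) converges to an atomless law. For large \(L\), every interval
\([\tau^2\theta^2,\theta^2/\tau^2]\) thus has \(\mu_L\)-mass less than \(\delta/2\). Fix
such an \(L\). Since \(\mu_L\) is atomless, the distribution functions converge uniformly
as \(n\to\infty\), and (b) follows.

Because \(\mu_L\) is atomless and \(\|B\|\le3^L\), the projections \(P_{U_r}\) and
\(P_{V_r}\) can be approximated, in normalized Hilbert--Schmidt norm, by polynomials in
\(BB^*\) and \(B^*B\). By (E5) they converge to free projections of trace \(r/m\). The
density in (E5) is at most \((2\pi\sqrt{t(1-t)})^{-1}\), so the mass of \((0,K^{-2}]\)
is at most \(\pi^{-1}\arcsin(1/K)\le\delta/2\). This proves (a).
\end{proof}

\section{The Proof of the Compression Lemma}\label{app:compress}

We may assume that \(U_r\cap V_r^\perp=0\) for all \(r\). Otherwise replace \(B\) by
\(OB\), where \(O\) is a generic unitary matrix very close to the identity. This
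preserves (a) and (b). With \(T=\lceil1/\delta\rceil\), it changes \(P_{B^tE}\) by
arbitrarily little in norm, uniformly in \(E\) and \(t\le T\). We will prove the
conclusion with \(\sqrt3\alpha/2\) in place of \(\alpha\), which absorbs this change.

Let \(\Pi_r=(P_{V_r}|_{U_r})^{-1}P_{V_r}\) be the projection onto \(U_r\) along
\(V_r^\perp\), so \(\Pi_0=0\) and \(\Pi_m=I\). The ranges increase and the kernels
decrease with \(r\). Hence \(D_r=\Pi_r-\Pi_{r-1}\) is an idempotent of rank
\(j_r-j_{r-1}\le2n/m\), and \(\sum_rD_r=I\). By (a), there is a subspace \(W_r\) of
codimension at most \(\delta n\) on which \(\Pi_r\) has norm at most \(K\). On it,
\(I-\Pi_r\) has norm at most \(2K\). Note that \(2K\tau\le1/4\).

\emph{Step 1: fast and slow parts.}
Fix \(E\) of dimension \(j\), and put \(E_t=B^tE\). For \(0<r<m\), let
\(\theta_r=s_{j_r}(B)\) and \(a_r(t)=\nn_{\theta_r}(B|_{E_t})\). For \(t\ge1\), the space
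\(E_t\) contains
\begin{itemize}
\item a subspace \(E_r^+\) of dimension \(a_r(t-1)\) on which
\(\|B^{-1}y\|\le\|y\|/\theta_r\);
\item a subspace \(E_r^-\) of dimension \(j-a_r(t)\) on which \(\|By\|\le\theta_r\|y\|\).
\end{itemize}
Shrink \(E_r^+\) by two requirements: \(y\) is orthogonal to the left singular vectors of
\(B\) with singular value in \([\tau\theta_r,\theta_r/\tau]\), and
\((I-P_{U_r})y\in W_r\). Shrink \(E_r^-\) likewise, using the right singular vectors and
the requirement \(P_{V_r}y\in W_r\). Each dimension drops by at most \(2\delta n\).

Expanding in singular vectors now gives \(\|(I-P_{U_r})y\|\le\tau\|y\|\) on \(E_r^+\), and
\(\|P_{V_r}y\|\le\tau\|y\|\) on \(E_r^-\). Since
\(I-\Pi_r=(I-\Pi_r)(I-P_{U_r})\) and \(\Pi_r=\Pi_rP_{V_r}\),
\begin{equation}\label{eq:pm}
  \|(I-\Pi_r)y\|\le2K\tau\|y\|\ \text{ on }E_r^+,\qquad
  \|\Pi_ry\|\le2K\tau\|y\|\ \text{ on }E_r^- .
\end{equation}
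In particular \(E_r^+\cap E_r^-=0\). The codimension \(\Delta_r(t)\) of
\(E_r^+\oplus E_r^-\) in \(E_t\) therefore satisfies
\[
  0\le\Delta_r(t)\le a_r(t)-a_r(t-1)+4\delta n .
\]
The sum over \(1\le t\le T\) telescopes. So some \(t\le T\) has
\(\sum_r\Delta_r(t)\le m(n/T+4\delta n)\le5m\delta n\). Fix this \(t\), and put
\[
  E'=\bigcap_{0<r<m}\bigl((E_r^+\oplus E_r^-)\cap W_r\bigr).
\]
Its codimension in \(E_t\) is at most \(6m\delta n\).

\emph{Step 2: near invariance.}
Write a unit vector \(y\in E'\) as \(y^++y^-\), with \(y^\pm\in E_r^\pm\). By \eqref{eq:pm},
\[
  \|\Pi_ry-y^+\|\le2K\tau(2\|y^+\|+1).
\]
As \(\|\Pi_ry\|\le K\), this gives \(\|y^+\|\le2K+1/2\). Hence \(\Pi_ry\) is within
\(12K^2\tau\) of \(E_t\). The same holds trivially for \(r=0,m\). Thus, for \(1\le r\le m\),
\begin{equation}\label{eq:Dr}
  \|D_rP_{E'}\|\le2K,\qquad
  \|(I-P_{E_t})D_rP_{E'}\|\le24K^2\tau=\frac\alpha{2m}.
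\end{equation}

\emph{Step 3: counting.}
Associate with \(E\) the Hermitian matrix \(H=\sum_rD_rP_{E'}D_r^*\). It lies in the real
span of the Hermitian matrices whose range is contained in the range of some \(D_r\).
This space does not depend on \(E\), and its dimension is at most
\(m(2n/m)^2=4n^2/m\). By \eqref{eq:Dr},
\[
  \|H\|\le4mK^2,\qquad
  \langle z,Hz\rangle\le\frac{\alpha^2}{4m}\quad\text{for unit vectors }z\perp E_t .
\]
Since \(\sum_rD_r=I\), the Cauchy--Schwarz inequality gives
\(\|P_{E'}z\|^2\le m\langle z,Hz\rangle\) for every \(z\).

Partition the operator-norm ball of radius \(4mK^2\) in this space into cells of diameter
at most \(\alpha^2/(2m)\). The usual volume bound shows that
\[
  (1+32m^2K^2/\alpha^2)^{4n^2/m}\le(6mK/\alpha)^{8n^2/m}
\]
cells suffice. For each cell that contains the matrix \(H\) of some \(j\)-dimensional
\(E\), choose one such \(E\), and put its subspace \(E_t\) into \(\mathcal S_j(B)\).

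Now let \(E\) be arbitrary, and let \(F\) be the representative of its cell. For unit
vectors \(z\perp F\),
\[
  \|P_{E'}z\|^2\le m\Bigl(\frac{\alpha^2}{4m}+\frac{\alpha^2}{2m}\Bigr)=\frac34\alpha^2 .
\]
So all but \(6m\delta n\) principal angles between \(E_t\) and \(F\) have sine at most
\(\sqrt3\alpha/2\). The nonzero singular values of \(P_{E_t}-P_F\) are the nonzero sines
of these angles, each counted twice. This proves Lemma~\ref{lem:compress}. \qed

\end{document}
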